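\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Two-sided estimates for eigenvector coordinates\\ under Gaussian and generic low-rank relative perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be a $d\times d$ positive definite matrix with simple spectrum, perturbed by $m$ terms $\sqrt B vv^T\sqrt B$. Gissler, Auger and Hansen bounded the coordinates of the new eigenvectors, in the eigenbasis of $B$, by square roots of eigenvalue ratios. We determine the order of each coordinate when the vectors $v$ are independent standard Gaussian. With probability $1-\varepsilon$, a given coordinate agrees with an explicit quantity, read off a deterministic rank-one problem, up to factors that depend on $m$ and $\varepsilon$ but neither on $d$ nor on the spectrum. For fixed vectors in general position, we prove a two-sided estimate for all simple spectra at once, with constants that depend on the vectors and with at most $m-1$ exceptions to the lower bound per eigenvector. This number of exceptions is optimal when $d>2m$.
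\end{abstract}

\section{Introduction}

Let $B=\diag(\lambda_1,\dots,\lambda_d)$, where $\lambda_1>\dots>\lambda_d>0$, and let $W$ be the $d\times m$ matrix with columns $v^{(1)},\dots,v^{(m)}$. We are interested in the eigenvalues $\nu_1\ge\dots\ge\nu_d$ and the unit eigenvectors $e_1,\dots,e_d$ of
\begin{equation}
A=B+\sqrt B\sum_{l=1}^m v^{(l)}[v^{(l)}]^T\sqrt B=\sqrt B\,(I+WW^T)\sqrt B .
\tag{$P_m$}\label{eq:P}
\end{equation}
When $m=1$ and $v=v^{(1)}$ has no zero entry, they are given by the secular equation and the Bunch--Nielsen--Sorensen formula \cite{golub,bns},
\begin{equation}\label{eq:bns}
\sum_{k=1}^d\frac{\lambda_k[v]_k^2}{\nu_i-\lambda_k}=1,\qquad [e_i]_j\propto\frac{\sqrt{\lambda_j}\,[v]_j}{\nu_i-\lambda_j},
\end{equation}
where $[\,\cdot\,]_j$ is the $j$-th coordinate. For $m\ge2$ the secular equation becomes an $m\times m$ matrix equation \cite{agg}.

Up to a scalar factor, \eqref{eq:P} is the covariance update of the optimization algorithm CMA-ES \cite{hmk}. With this application in view, Gissler, Auger and Hansen \cite{gah} proved that
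\begin{equation}\label{eq:gah}
|[e_i]_j|\le C_m\,\alpha_{ij},\qquad \alpha_{ij}=\sqrt{\frac{\min\{\lambda_i,\lambda_j\}}{\max\{\lambda_i,\lambda_j\}}},
\end{equation}
where $C_m$ depends on $d$, on $m$ and on the size of the vectors. Their computations of $e_1$ for independent Gaussian vectors suggest that the rate $\alpha_{ij}$ is tight.

Upper bounds of this type go back to the work of Barlow and Demmel \cite{bd}, Demmel and Veseli\'c \cite{dv} and Mathias \cite{mathias} on graded matrices. A standard argument gives \eqref{eq:gah} with the constant $\sqrt\chi$, where $\chi=1+\|W\|^2$. Indeed, $B\preceq A\preceq\chi B$ implies both $\lambda_j[e_i]_j^2\le\nu_i\le\chi\lambda_i$ and $[e_i]_j^2/(\chi\lambda_j)\le1/\nu_i\le1/\lambda_i$. More precise descriptions are available when the grading is strong and the dimension is fixed \cite{stewart,ub}, and for the outliers of low-rank perturbations of large matrices with a limiting spectral distribution \cite{bgn}. We know of no earlier lower bound that covers every eigenvector of \eqref{eq:P} and every simple spectrum.

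Such a lower bound cannot have the form $\alpha_{ij}$. For example, take $B=\diag(\lambda,1+\delta,1)$ with $\lambda\ge4$ and $0<\delta\le1$, and $m=1$ with $v=[1,1,1]^T$. Then $|[e_3]_1|$ is of order $\delta\,\alpha_{31}$ (see Theorem~\ref{th:fixed}), so a small gap makes this coordinate \emph{smaller}.

We show that, for Gaussian vectors, the order of $e_i$ is found by deleting the $m-1$ eigenvalues that precede $\lambda_i$ and applying \eqref{eq:bns} to the others with $v=[1,\dots,1]^T$. To state this, fix $i$, put $\lambda_k=\infty$ for $k\le0$, and define the deleted and retained indices
\[
\cD=\{k\ge1: i-m<k<i\},\qquad \cR=\{1,\dots,d\}\setminus\cD .
\]
Let $\bar\nu$ be the unique solution in $(\lambda_i,\lambda_{i-m})$ of $\sum_{k\in\cR}\lambda_k/(\bar\nu-\lambda_k)=1$, and set
\begin{equation}\label{eq:T}
c_k=\frac{\lambda_k}{\bar\nu-\lambda_k},\qquad s=\Big(\sum_{k\in\cR}c_k^2\Big)^{1/2},\qquad
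T_{ij}=\sqrt{\frac{\bar\nu}{\lambda_j}}\times\frac{\min\{|c_j|,s\}}{\sqrt{1+s^2}},
\end{equation}
with $|c_j|=\infty$ if $\lambda_j=\bar\nu$. Since $\sum_{k\in\cR}c_k^2/\lambda_k=(1+s^2)/\bar\nu$, the numbers $T_{ij}$, $j\in\cR$, are the absolute values of the coordinates of a unit eigenvector of this rank-one problem. The truncation at $s$ only affects $j\in\cD$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $d,m\ge1$, let $\lambda_1>\dots>\lambda_d>0$, and let $v^{(1)},\dots,v^{(m)}$ be independent standard Gaussian vectors. For each $i,j\in\{1,\dots,d\}$ and $0<\varepsilon\le1/2$, with probability at least $1-\varepsilon$,
\[
\Big(\frac{\varepsilon}{m}\Big)^{Cm}\,T_{ij}\le|[e_i]_j|\le\Big(\frac m\varepsilon\Big)^{C}\,T_{ij}.
\]
\end{theorem}

The two factors involve neither the dimension, nor the condition number, nor the gaps of $B$. For Gaussian vectors and fixed $m$, the theorem therefore says exactly how far \eqref{eq:gah} can be improved. By rotational invariance, it also applies to a non-diagonal $B$ written in its eigenbasis.

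We evaluate $T_{ij}$ in three cases in Proposition~\ref{p:cases}. The first eigenvector has coordinates of order $\sqrt{\lambda_j/\tr B}$, which explains the experiment of \cite{gah}. If consecutive eigenvalues differ by a factor of at least $4$, the order is $\alpha_{ij}/(i-m+1)$ for $i\ge m$ and $j\ne i$. For other spectra it is as large as $\sqrt{d-m}\,\alpha_{ij}$.

We also treat a fixed matrix $W$ with no vanishing minor, a condition that the selected and positively weighted Gaussian vectors of CMA-ES satisfy almost surely. Theorem~\ref{th:fixed} shows that, when $\alpha_{ij}^2\le1/2$, the rate improves to $(1-\lambda_i/\lambda_{i-m})\,\alpha_{ij}$, with a constant that depends only on $W$. A matching lower bound holds except for at most $m-1$ coordinates of each eigenvector.

Section~\ref{sec:values} locates the eigenvalues. Section~\ref{sec:vectors} estimates the eigenvectors, first for fixed vectors and then for Gaussian vectors, and ends with the examples.

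\section{Locating the eigenvalues of \eqref{eq:P}}\label{sec:values}

Throughout, $i$ is fixed and $\theta=1/\nu_i$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

We first rewrite \eqref{eq:P} as a diagonal problem with $m$ linear constraints. Let $\cK=\{1-m,\dots,d\}$, and let $Z=\binom{I_m}{W}$ have rows $w_k^T$, $k\in\cK$. Put
\[
X_k=w_kw_k^T,\qquad \mu_k=1/\lambda_k,\qquad S=\ker Z^T\subset\bR^{\cK}.
\]
Thus $\mu_k=0$ for $k\le0$, and $\sum_{k\le0}X_k=I$. A subscript $J\subset\cK$ selects the rows or coordinates in $J$, and $x_+=(x_1,\dots,x_d)$.

The map $u\mapsto x=(-W^T\sqrt Bu,\sqrt Bu)$ is a bijection from $\bR^d$ to $S$, with $\|x\|^2=u^TAu$ and $\sum_k\mu_kx_k^2=\|u\|^2$. Hence $\theta$ is the $i$-th smallest eigenvalue of the form $\sum_k\mu_kx_k^2$ on $S$, and $\mu_{i-m}\le\theta\le\mu_i$ by Cauchy interlacing. If $u$ is a nonzero multiple of $e_i$ and $y=\theta W^Tx_+$, then the equation $Au=\nu_iu$ gives
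\begin{equation}\label{eq:xy}
(\mu_k-\theta)x_k=w_k^Ty\quad(k\in\cK),\qquad \sum_{k\in\cK}x_kw_k=0,\qquad
|[e_i]_j|=\sqrt{\frac{\nu_i}{\lambda_j}}\,\frac{|x_j|}{\|x\|}.
\end{equation}

The next lemma records that $\theta$ is the $i$-th eigenvalue and not another one. It is a variant of the classical inertia count for low-rank modifications, see \cite{agg}. Let $J^-=\{i-m,\dots,i-1\}$ and $J^+=\{i-m+1,\dots,i\}$.

\begin{lemma}\label{l:inertia}
Suppose that $\mu_{i-m}<\theta<\mu_i$, and let
\[
F^-=\sum_{k\in\cK\setminus J^-}\frac{X_k}{\mu_k-\theta}-\sum_{k\in J^-}\frac{X_k}{\theta-\mu_{i-m}},\qquad
F^+=\sum_{k\in\cK\setminus J^+}\frac{X_k}{\mu_k-\theta}+\sum_{k\in J^+}\frac{X_k}{\mu_i-\theta}.
\]
Then $F^-$ is not negative definite and $F^+$ is not positive definite.
\end{lemma}

\begin{proof}
Let $Q$ be diagonal with entries $\mu_k-\theta$ for $k\notin J^-$ and $\mu_{i-m}-\theta$ for $k\in J^-$. Then $F^-=Z^TQ^{-1}Z$, and $Q$ has exactly $d-i+1$ positive entries. Suppose that $F^-\prec0$. Then $\bR^\cK$ is the direct sum of $S$ and the range of $Q^{-1}Z$. These two spaces are orthogonal for the form $Q$, which is negative definite on the second. By Sylvester's law of inertia, $Q$ is positive definite on a subspace of $S$ of dimension $d-i+1$. So is $\diag(\mu_k-\theta)\succeq Q$, and the min-max principle gives $1/\nu_i>\theta$, a contradiction.

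For $F^+$, use the entry $\mu_i-\theta$ on $J^+$. Now $Q\succeq\diag(\mu_k-\theta)$ has exactly $i$ negative entries. If $F^+\succ0$, then $Q$ is negative definite on a subspace of $S$ of dimension $i$, which gives $1/\nu_i<\theta$.
\end{proof}

In the rest of this section $W$ is standard Gaussian. Almost surely, the eigenvalues of $A$ are simple and differ from all $\lambda_k$. Indeed, the discriminant of $A$ and $\det(A-\lambda_kI)$ are polynomials in $W$. The first is nonzero at $W=0$, and the second is nonzero when only row $k$ of $W$ is nonzero.

We fix a parameter $t\ge4m$. The letter $C$ denotes absolute constants, which may change from line to line. We write $a\lesssim b$ for $a\le t^Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. An event is \emph{likely} if its probability is at least $1-Cm^2/t$. We use a bounded number of likely events, and we always work on the intersection of those already introduced. Two kinds occur repeatedly.

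\begin{itemize}
\item[(G1)] For a deterministic $a\in\bR^d$, it is likely that $\|\sum_{k\ge1}a_k(X_k-I)\|\le t\|a\|$. If all $a_k\ge0$, this implies $\|\sum_{k\ge1}a_kX_k\|\le2t\sum_ka_k$.
\item[(G2)] For a deterministic set $J\subset\cK$ of $m$ consecutive indices, it is likely that $\|Z_J\|\lesssim1$ and $\|Z_J^{-1}\|\lesssim1$.
\end{itemize}
Statement (G1) follows from $\bE\|\sum_ka_k(X_k-I)\|_F^2=m(m+1)\|a\|^2$ and Markov's inequality. For (G2), note that $\bE\|Z_J\|_F^2\le m^2$. Up to permutations, $Z_J$ is block triangular, and its diagonal blocks are an identity and a square standard Gaussian matrix $G$, either of which may be empty. The norm of each column of $G^{-1}$ has the law of $1/|\mathcal N(0,1)|$, so $\bP(\|G^{-1}\|>t)\le m^{3/2}/t$. We assume (G2) for $J^-$ and $J^+$ from now on.

Multiplying $B$ by a constant changes neither $e_i$ nor $T_{ij}$, so we take $\bar\nu=1$. Set
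\[
p_k=\mu_k-1,\qquad \zeta=\theta-1\in(p_{i-m},p_i),\qquad \Delta=\frac{s}{1+s^2}\le\frac1s,\qquad \cR_0=\cR\cup\{0\}.
\]
Then $p_k=1/c_k$ for $k\ge1$ and $p_k=-1$ for $k\le0$. The definitions of $\bar\nu$ and $s$ give
\begin{equation}\label{eq:p}
\sum_{k\in\cR_0}\frac1{p_k}=0,\qquad \sum_{k\in\cR_0}\frac1{p_k^2}=1+s^2,\qquad |p_k|\ge(1+s^2)^{-1/2}\ge\Delta\quad(k\in\cR_0).
\end{equation}
Finally, let
\[
F(z)=\sum_{k\in\cK}\frac{X_k}{p_k-z},\qquad F_\cR(z)=-\frac{I}{1+z}+\sum_{k\in\cR}\frac{X_k}{p_k-z}.
\]
The function $F_\cR$ is increasing on $(p_{i-m},p_i)$. By \eqref{eq:p} and (G1), it is likely that $\|F_\cR(0)\|\le ts$.

\begin{proposition}\label{p:location}
It is likely that $|\zeta|\lesssim\Delta$ and that $|p_k-\zeta|\asymp|p_k|$ for all $k\in\cR_0$. In particular, taking $k=0$, we have $\nu_i\asymp\bar\nu$.
\end{proposition}

\begin{proof}
Since $F^-\preceq F_\cR(\zeta)\preceq F^+$, Lemma~\ref{l:inertia} shows that $F_\cR(\zeta)$ is neither positive nor negative definite. Let $z=\pm t^8\Delta$. If $2z\notin(p_{i-m},p_i)$, then $\pm\zeta\le2t^8\Delta$. Otherwise put $r=|z|\sqrt{1+s^2}$. By \eqref{eq:p}, we have $1/2\le(p_k-z)/p_k\le1+r$ on $\cR_0$, and $\bE F_\cR(z)=hI$ with
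\[
h=z\sum_{k\in\cR_0}\frac1{p_k(p_k-z)},\qquad |h|\ge\frac{|z|(1+s^2)}{1+r}=\frac{t^8s}{1+r}.
\]
The sum $V=\sum_{k\in\cR}(p_k-z)^{-2}$ is at most $4s^2$ and at most $2|h|/|z|$. Distinguishing $r\le t^4$ from $r>t^4$, we find
\[
\frac V{h^2}\le\min\Big\{\frac{4(1+r)^2}{t^{16}},\frac{2(1+r)}{r^2}\Big\}\le\frac4{t^4}<\frac1{t^2}.
\]
By (G1), it is likely that $F_\cR(z)$ is definite with the sign of $z$. Monotonicity then gives $\pm\zeta<t^8\Delta$. In all cases $|\zeta|\le2t^8\Delta$, and so $|p_k-\zeta|\lesssim|p_k|$ on $\cR_0$.

For the reverse inequality, suppose that $\zeta\le0$. The matrix $H=\sum_{k\in\cK\setminus J^-}X_k/p_k$ differs from $F_\cR(0)$ by the terms with $k\in J^-\setminus\cD$, and these have $|p_k|\ge\Delta$. Hence $\|H\|\lesssim s+1/\Delta\lesssim1/\Delta$. Moreover,
\[
F^-\preceq H-\frac{Z_{J^-}^TZ_{J^-}}{\zeta-p_{i-m}}.
\]
Lemma~\ref{l:inertia} and (G2) therefore force $\zeta-p_{i-m}\gtrsim\Delta$. Also $p_i-\zeta\ge p_i\ge\Delta$. If $\zeta>0$, the same argument with $J^+$ and $F^+$ gives these two bounds. So $|p_k-\zeta|\gtrsim\Delta$ on $\cR_0$, and $|p_k|\le|p_k-\zeta|+|\zeta|\lesssim|p_k-\zeta|$.
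\end{proof}

\section{Estimating the eigenvectors of \eqref{eq:P} from both sides}\label{sec:vectors}

\subsection{Fixed vectors}

We say that $W$ is \emph{in general position} if all its square submatrices are invertible. Equivalently, any $m$ rows of $Z$ are linearly independent. We then set
\[
\kappa=\|Z\|\max_{J\subset\cK,\ |J|=m}\|Z_J^{-1}\|,\qquad
\beta_{ij}=\alpha_{ij}\times\frac{1-\lambda_i/\lambda_{i-m}}{1-\lambda_{\max\{i,j\}}/\lambda_{\min\{i-m,j\}}}.
\]
The number $\kappa\ge1$ does not depend on $B$. We always have $0<\beta_{ij}\le\alpha_{ij}$, and the last denominator lies in $[1/2,1]$ when $\alpha_{ij}^2\le1/2$.

\begin{theorem}\label{th:fixed}
Let $W$ be in general position. For all $\lambda_1>\dots>\lambda_d>0$ and all $i$,
\begin{align*}
|[e_i]_j|&\le2\kappa^2\beta_{ij}&&\text{for all }j,\\
|[e_i]_j|&\ge m^{-1/2}\kappa^{-4}\beta_{ij}&&\text{for all but at most $m-1$ indices }j.
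\end{align*}
\end{theorem}

\begin{proof}
For every $J\subset\cK$ with $|J|=m$, we have
\begin{equation}\label{eq:kappa}
\|Zy\|\le\kappa\|Z_Jy\|\quad(y\in\bR^m),\qquad \|x\|\le\kappa\|x_{\cK\setminus J}\|\quad(x\in S).
\end{equation}
The first inequality is immediate. For the second, let $\sigma=1/\|Z_J^{-1}\|$, and combine $Z_J^Tx_J=-Z_{\cK\setminus J}^Tx_{\cK\setminus J}$ with $\|Z_{\cK\setminus J}\|^2\le\|Z\|^2-\sigma^2$.

Let $\gamma=\mu_i-\mu_{i-m}$. The vectors of $S$ that vanish for $k<i-m$ form a space of dimension at least $d-i+1$. On this space, \eqref{eq:kappa} with $J=J^-$ gives
\[
\sum_k(\mu_k-\mu_{i-m})x_k^2\ge\gamma\sum_{k\ge i}x_k^2\ge\gamma\kappa^{-2}\|x\|^2.
\]
The vectors of $S$ that vanish for $k>i$ form a space of dimension at least $i$. On this one, $J=J^+$ gives $\sum_k(\mu_i-\mu_k)x_k^2\ge\gamma\kappa^{-2}\|x\|^2$. By the min-max principle,
\begin{equation}\label{eq:strict}
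\mu_{i-m}+\gamma\kappa^{-2}\le\theta\le\mu_i-\gamma\kappa^{-2},\qquad\text{and hence}\qquad\lambda_i\le\nu_i\le\kappa^2\lambda_i.
\end{equation}

Now take $x$ and $y$ as in \eqref{eq:xy}, with $\|x\|=1$. We have $|\mu_k-\theta|\le\gamma$ on $J^+$ and $|\mu_k-\theta|\ge\gamma\kappa^{-2}$ off $J^+$. By \eqref{eq:kappa}, $\gamma\kappa^{-3}\le\|Zy\|\le\gamma\kappa$. The number $\ell_j=\mu_{\max\{i,j\}}-\mu_{\min\{i-m,j\}}$ satisfies $|\mu_j-\theta|\le\ell_j\le|\mu_j-\theta|+\gamma$, so
\[
|w_j^Ty|\le\ell_j|x_j|\le|w_j^Ty|+\gamma\le2\kappa\gamma.
\]
By \eqref{eq:kappa} again, every set of $m$ indices contains one with $|w_j^Ty|\ge m^{-1/2}\kappa^{-4}\gamma$. Since $\beta_{ij}=\sqrt{\lambda_i/\lambda_j}\,\gamma/\ell_j$, both claims follow from \eqref{eq:xy} and \eqref{eq:strict}.
\end{proof}

\subsection{Gaussian vectors}

To prove Theorem~\ref{th:main}, we must remove both the exceptional indices and the constant $\kappa$, which grows with $d$. We return to the Gaussian setting and the conventions of Section~\ref{sec:values}. Since $\theta$ differs from all $\mu_k$, the vector $y$ in \eqref{eq:xy} is nonzero. We now normalize $\|y\|=1$, so that
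\begin{equation}\label{eq:norm}
x_k=\frac{w_k^Ty}{p_k-\zeta},\qquad F(\zeta)y=0,\qquad \|x\|^2=\nu_i^2+\|x_+\|^2.
\end{equation}
The next three lemmas estimate $\|x_+\|$, the denominator $p_j-\zeta$, and the numerator $w_j^Ty$.

\begin{lemma}\label{l:norm}
It is likely that $\|F_\cR(\zeta)\|\lesssim s$ and $\|x_+\|\asymp s$.
\end{lemma}

\begin{proof}
By (G1), $\|\sum_{k\in\cR}X_k/p_k^2\|\lesssim s^2$. With Proposition~\ref{p:location}, this gives $\|x_\cR\|\lesssim s$ and
\[
\|F_\cR(\zeta)-F_\cR(0)\|=|\zeta|\,\Big\|\frac I{1+\zeta}+\sum_{k\in\cR}\frac{X_k}{p_k(p_k-\zeta)}\Big\|\lesssim\Delta(1+s^2)=s,
\]
where we used that the coefficients are positive. Thus $\|F_\cR(\zeta)\|\lesssim s$. Since $\sum_{k\in\cD}x_kw_k=-F_\cR(\zeta)y$ and $\cD\subset J^-$, (G2) gives $\|x_\cD\|\lesssim s$. So $\|x_+\|\lesssim s$.

For the lower bound, let $L=t^{C_1}$, where $C_1\ge9$ is an absolute constant chosen below. The implicit constants in the rest of this proof do not depend on $C_1$. It suffices to show that $\|x_+\|\gtrsim s/L$. Define the deterministic objects
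\[
N=\{k\ge1:|p_k|\le L/s\},\qquad N'=\{1,\dots,d\}\setminus N,\qquad s_*^2=\sum_{k\in N'}p_k^{-2}.
\]
The set $N$ consists of consecutive indices. Since $|\zeta|\le2t^8/s\le L/(2s)$, we have $|p_k-\zeta|\le2L/s$ on $N$ and $1/2\le(p_k-\zeta)/p_k\le2$ on $N'$.

\emph{Case 1: $|N|\ge m$.} Apply (G2) to a set $J\subset N$. Then $\|x_J\|\ge\|Z_Jy\|\,s/(2L)\gtrsim s/L$.

\emph{Case 2: $s_*\ge2ts/L$.} By (G1), $\|\sum_{k\in N'}(X_k-I)/p_k^2\|\le ts_*s/L\le s_*^2/2$. Hence
\[
\|x_+\|^2\ge\frac14\sum_{k\in N'}\frac{y^TX_ky}{p_k^2}\ge\frac{s_*^2}8\ge\frac{s^2}{L^2}.
\]

\emph{Case 3: $|N|<m$ and $s_*<2ts/L$.} We assume that $\|x_+\|\le s/L$ and contradict Lemma~\ref{l:inertia}. Consider
\[
E=\sum_{k\in\cK\setminus N}\frac{X_k}{p_k-\zeta}
=\Big(\sum_{k\in N'}\frac1{p_k}-\frac1{1+\zeta}\Big)I+\sum_{k\in N'}\frac{X_k-I}{p_k}+\zeta\sum_{k\in N'}\frac{X_k}{p_k(p_k-\zeta)}.
\]
By (G1), the last two terms have total norm at most $ts_*+4t|\zeta|s_*^2\lesssim s/L$. By (G2) for a set containing $N$, we also have $\|Ey\|=\|\sum_{k\in N}x_kw_k\|\lesssim s/L$. The first term of $E$ is a multiple of the identity, so these two bounds imply $\|E\|\lesssim s/L$.

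Since $s_*\le s/2$ and $|N|<m$, some $k\in\cR$ has $|p_k|\le\sqrt{2m}/s$. Therefore either $p_i\le\sqrt{2m}/s$, or $i>m$ and $|p_{i-m}|\le\sqrt{2m}/s$.

In the first alternative $i\in N$, so every index of $N\setminus J^+$ exceeds $i$. Write
\[
F^+=E+\sum_{k\in N\setminus J^+}\frac{X_k}{p_k-\zeta}-\sum_{k\in J^+\setminus N}\frac{X_k}{p_k-\zeta}+\frac{Z_{J^+}^TZ_{J^+}}{p_i-\zeta}.
\]
The first sum is positive semidefinite. In the second sum, the terms with $k\le0$ are negative semidefinite, and the others have $k\in N'$ and total norm $\lesssim s/L$. Finally, $p_i-\zeta\lesssim1/s$. Hence $F^+\succeq(t^{-C}-t^C/L)\,sI$, which is positive definite once $C_1>2C$.

In the second alternative $i-m\in N$, every index of $N\setminus J^-$ is below $i-m$, and $J^-\setminus N\subset N'$. The same computation gives $F^-\preceq-(t^{-C}-t^C/L)\,sI\prec0$. Both alternatives contradict Lemma~\ref{l:inertia}.
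\end{proof}

The poles $p_k$ with $k\in\cD$ may lie inside the range of $\zeta$. To keep $\zeta$ away from them, we use the rotation argument by which Kane \cite{kane} bounded the Gaussian surface area of polynomial level sets.

\begin{lemma}\label{l:poles}
It is likely that $|p_k-\zeta|\asymp|p_k|+\Delta$ for all $k\in\{1,\dots,d\}$.
\end{lemma}

\begin{proof}
We regard $\theta$ as a function of $W$, and first show that, for every interval $Y\subset(0,\infty)$,
\begin{equation}\label{eq:kane}
\bE\big[\|\nabla\theta\|_F\,\mathbf 1\{\theta\in Y\}\big]\le m|Y|.
\end{equation}
Let $W'$ be an independent copy of $W$, and let $W_\phi=W\cos\phi+W'\sin\phi$. For $\tau>0$, $\det(A-\tau^{-1}I)$ has degree at most $2m$ in $W$, by the matrix determinant lemma. Along $W_\phi$ it is a trigonometric polynomial of degree at most $2m$, and it is nonzero at $\phi=0$ for all but $d$ values of $\tau$. So the Lipschitz function $\phi\mapsto\theta(W_\phi)$ takes almost every value at most $4m$ times on $[0,2\pi)$. The change of variables formula yields
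\[
\int_0^{2\pi}\Big|\frac{\mathrm d}{\mathrm d\phi}\theta(W_\phi)\Big|\,\mathbf 1\{\theta(W_\phi)\in Y\}\,\mathrm d\phi\le4m|Y|.
\]
For each $\phi$, the pair $(W_\phi,\mathrm dW_\phi/\mathrm d\phi)$ has the law of $(W,W')$. The expectation of the integrand is thus $\sqrt{2/\pi}$ times the left side of \eqref{eq:kane}, and \eqref{eq:kane} follows.

The formula $\mathrm d\nu_i=e_i^T(\mathrm dA)e_i$ for a simple eigenvalue gives $\nabla\theta=-2x_+y^T/\|x\|^2$. On the likely events already introduced, \eqref{eq:norm}, Proposition~\ref{p:location} and Lemma~\ref{l:norm} give $\|\nabla\theta\|_F\ge t^{-C}\Delta$. By \eqref{eq:kane}, the probability that these events hold and that $|p_k-\zeta|\le t^{-C-1}\Delta$ for some $k\in\cD$ is at most $2m^2/t$. It is therefore likely that $|p_k-\zeta|\gtrsim\Delta$ on $\cD$. The same bound holds on $\cR$ by Proposition~\ref{p:location}, and we conclude with $|\zeta|\lesssim\Delta$.
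\end{proof}

The remaining difficulty is that $y$ depends on $w_j$. We handle it by counting directions $y$ in the manner of the Kac--Rice formula, see \cite{aw} for the method and \cite{fyodorov} for another application to eigenvectors. Put
\[
b_k=\min\{1,\,s(|p_k|+\Delta)\},
\]
and note that $b_k=1$ for $k\in\cR$.

\begin{lemma}\label{l:smallball}
For each $j\in\{1,\dots,d\}$, it is likely that $|w_j^Ty|\ge t^{-Cm}b_j$.
\end{lemma}

\begin{proof}
If $m=1$, then $y=\pm1$ and the claim is clear. Let $m\ge2$ and $b=\prod_{k\in\cD}b_k$. We claim that there are a deterministic $\Lambda=t^C$ and a likely event $\cG$ on which
\begin{equation}\label{eq:G}
\|x_+\|>s/\Lambda,\qquad |w_k^Ty|<\Lambda b_k\quad(k\in\cD),\qquad
0<\big|\det F(\zeta)|_{y^\perp}\big|\le(\Lambda s)^{m-1}/b.
\end{equation}
The first bound is in Lemma~\ref{l:norm}. The second follows from $\|w_k\|\lesssim1$ and $|w_k^Ty|=|x_k|\,|p_k-\zeta|\lesssim s(|p_k|+\Delta)$.

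For the third, note that $\ker F(\zeta)=\bR y$, because $\nu_i$ is simple. The absolute determinant is thus the product of the $m-1$ largest singular values of $F(\zeta)$. By Lemmas~\ref{l:norm} and~\ref{l:poles}, $F(\zeta)$ is the sum of a matrix of norm $\lesssim s$ and of rank-one matrices of norms $\lesssim s/b_k$, $k\in\cD$. List these $b_k$ increasingly as $b_{(1)},\dots,b_{(m-1)}$, completing the list with ones. Removing the first $l-1$ rank-one terms shows that the $l$-th largest singular value is $\lesssim s/b_{(l)}$. This proves \eqref{eq:G}.

Let $\delta>0$, and consider the open box
\[
\cU=\{g\in\bR^d:|g_j|<\delta b_j,\ |g_k|<\Lambda b_k\text{ for }k\in\cD\setminus\{j\}\}.
\]
Its standard Gaussian measure is at most $\delta\Lambda^{m-1}b$. For $g\in\cU$, call a number $z\in(p_{i-m},p_i)\setminus\{p_k:k\in\cD\}$ \emph{admissible for $g$} if
\begin{equation}\label{eq:adm}
\sum_{k=1}^d\frac{g_k^2}{p_k-z}-\frac1{1+z}=0\qquad\text{and}\qquad\|\xi\|>\frac s\Lambda,\quad\text{where }\xi_k=\frac{g_k}{p_k-z}.
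\end{equation}
The function on the left has a positive derivative in $z$ between its poles. So there are at most $|\cD|+1\le m$ admissible numbers for each $g$. Let $\Omega_\rho$ be the random set of unit vectors $q\in\bR^m$ such that $Wq\in\cU$ and $\|F(z)q\|<\rho$ for some $z$ admissible for $Wq$. We bound its surface measure $|\Omega_\rho|$ in two ways. Let $\omega_\rho$ denote the volume of a ball of radius $\rho$ in $\bR^{m-1}$.

First fix $q$, and put $g=Wq$ and $\Pi=I-qq^T$. We have $F(z)q=W^T\xi-q/(1+z)$, and the equation in \eqref{eq:adm} says that this vector is orthogonal to $q$. Hence $F(z)q=\Pi W^T\xi$. Now $g$ is standard Gaussian and independent of $W\Pi$, and the admissible $z$ and their vectors $\xi$ depend only on $g$. Given $g$, the vector $F(z)q$ is therefore Gaussian on $q^\perp$ with covariance $\|\xi\|^2\Pi$. Bounding its density, we obtain
\[
\bP(q\in\Omega_\rho)\le\delta\Lambda^{m-1}b\times m\times\Big(\frac\Lambda{\sqrt{2\pi}\,s}\Big)^{m-1}\omega_\rho.
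\]
The unit sphere has measure at most $4(2\pi)^{(m-1)/2}$, so
\begin{equation}\label{eq:area}
\bE|\Omega_\rho|/\omega_\rho\le4m\,\delta\,\Lambda^{2m-2}s^{1-m}b.
\end{equation}

Next suppose that $\cG$ holds and that $|w_j^Ty|<\delta b_j$. Then $Wy\in\cU$ and $\zeta$ is admissible for $Wy$. By the implicit function theorem, the equation $q^TF(z)q=0$ has a smooth solution $z(q)$ for unit vectors $q$ near $y$, with $z(y)=\zeta$. This solution remains admissible, since the other conditions are open. As $F(\zeta)y=0$, we have $z(q)=\zeta+O(\|q-y\|^2)$, and so
\[
F(z(q))q=F(\zeta)(q-y)+O(\|q-y\|^2).
\]
In the coordinates $\eta\in y^\perp$ given by $q=(y+\eta)/\|y+\eta\|$, the set $\Omega_\rho$ thus contains an ellipsoid $\|F(\zeta)\eta\|<(1-o(1))\rho$ as $\rho\to0$. By \eqref{eq:G},
\[
\liminf_{\rho\to0}\frac{|\Omega_\rho|}{\omega_\rho}\ge\frac1{\big|\det F(\zeta)|_{y^\perp}\big|}\ge(\Lambda s)^{1-m}b.
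\]
Fatou's lemma and \eqref{eq:area} now give $\bP(\cG\text{ and }|w_j^Ty|<\delta b_j)\le4m\Lambda^{3m-3}\delta$. We take $\delta=\Lambda^{-3m}/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By (G2), it is likely that $\|w_j\|\lesssim1$. Lemma~\ref{l:norm} gives $|x_j|\lesssim s$, and then $|p_j||x_j|\le|w_j^Ty|+|\zeta||x_j|\lesssim1$. Hence $|x_j|\lesssim\min\{|c_j|,s\}$. In the other direction, Lemmas~\ref{l:poles} and~\ref{l:smallball} and the inequality $\Delta\le1/s$ give
\[
|x_j|\ge t^{-Cm}\frac{b_j}{|p_j|+\Delta}=t^{-Cm}\min\Big\{\frac1{|p_j|+\Delta},s\Big\}\ge\tfrac12t^{-Cm}\min\{|c_j|,s\}.
\]
We also know that $\nu_i\asymp\bar\nu=1$ and, by \eqref{eq:norm}, that $\|x\|^2\asymp1+s^2$. Inserting these estimates in \eqref{eq:xy}, we find
\[
t^{-Cm}T_{ij}\le|[e_i]_j|\le t^CT_{ij}
\]
with probability at least $1-C_0m^2/t$, for an absolute constant $C_0\ge4$. Take $t=C_0m^2/\varepsilon$. This is at most a fixed power of $m/\varepsilon$, because $m/\varepsilon\ge2$.
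\end{proof}

\subsection{Tightness}

We now compare $T_{ij}$ with the rate $\alpha_{ij}$ of \eqref{eq:gah}. Here $\approx$ means equality up to absolute constant factors.

\begin{proposition}\label{p:cases}
Let $\lambda_1>\dots>\lambda_d>0$.
\begin{itemize}
\item[(a)] If $i\le m$, then, with $\Sigma_1=\sum_{k\ge i}\lambda_k$ and $\Sigma_2=(\sum_{k\ge i}\lambda_k^2)^{1/2}$,
\[
T_{ij}\approx\frac{\min\{\lambda_j,\Sigma_2\}}{\sqrt{\lambda_j\Sigma_1}}.\qquad\text{In particular,}\quad T_{1j}\approx\sqrt{\frac{\lambda_j}{\tr B}}.
\]
\item[(b)] If $\lambda_k\ge4\lambda_{k+1}$ for all $k<d$, then $T_{ij}\approx\alpha_{ij}/(n+1)$ for $j\ne i$, where $n=\max\{i-m,0\}$.
\item[(c)] If $d>m$, $\lambda_{m+1}\le2\lambda_d$ and $\lambda_1\ge2d\lambda_{m+1}$, then $T_{m+1,1}\approx\sqrt{d-m}\;\alpha_{m+1,1}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The $c_k$, $k\ge i$, are positive and sum to $1$. So $s\le1$, $\bar\nu\ge2\lambda_i$, and $\lambda_k/\bar\nu\le c_k\le2\lambda_k/\bar\nu$ for $k\ge i$. It follows that $\Sigma_1\le\bar\nu\le2\Sigma_1$ and $s\approx\Sigma_2/\Sigma_1$. If $\lambda_j\le\bar\nu/2$, then $|c_j|\approx\lambda_j/\Sigma_1$. Otherwise $|c_j|\ge1\ge s$ and $\lambda_j\ge\Sigma_2/2$. In both cases $\min\{|c_j|,s\}\approx\min\{\lambda_j,\Sigma_2\}/\Sigma_1$.

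(b) We have $\sum_{k>i}c_k\le\sum_{l\ge1}(4^l-1)^{-1}<1/2$, and $c_k\le-1$ for $1\le k\le n$. Hence $c_i\ge n+1/2$ and $\lambda_i<\bar\nu\le3\lambda_i$. This gives $1\le|c_k|\le4$ for $k<i$, and $c_k\approx\lambda_k/\lambda_i$ for $k>i$. Then $c_i\le4n+1$, and so $s\approx n+1$. Insert these values in \eqref{eq:T}.

(c) Here $i=m+1$ and $\sum_{k\ge i}c_k=1+|c_1|\ge2$. So $c_i\ge2/(d-m)$, and $\bar\nu\le(1+(d-m)/2)\lambda_i\le\lambda_1/2$. Hence $1\le|c_1|\le2$, $\sum_{k\ge i}c_k\le3$ and $s\approx1$. Since $c_k\ge\lambda_i/(2\bar\nu)$ for $k\ge i$, we also get $\bar\nu\ge(d-m)\lambda_i/6$. Thus $T_{i1}\approx\sqrt{(d-m)\lambda_i/\lambda_1}$.
\end{proof}

Consider Gaussian vectors and fixed $m$. By (a), the coordinates of $e_1$ have the order $\alpha_{1j}$, uniformly in $d$, exactly when $\tr B/\lambda_1$ stays bounded. This is the case for the geometric spectra used in \cite{gah} as soon as $\lambda_1/\lambda_d\ge2^{d-1}$. By (b), once $\lambda_1/\lambda_d\ge4^{d-1}$, the off-diagonal coordinates of the later eigenvectors in the same experiment gain a factor of order $1/i$. By (c), a constant in \eqref{eq:gah} that works for all spectra must grow like $\sqrt d$, even for Gaussian vectors. This is the order of the constant $\sqrt{1+\|W\|^2}$ recalled in the introduction.

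Our last example shows that the $m-1$ exceptions in Theorem~\ref{th:fixed} occur, up to a permutation of the coordinates, for every $W$ in general position with $d>2m$.

\begin{proposition}\label{p:zeros}
Let $W$ be in general position, let $d>2m$, and let $J\subset\{1,\dots,d\}$ have $m-1$ elements. There is a diagonal matrix $B$ with distinct positive entries, not necessarily in decreasing order, for which an eigenvector of \eqref{eq:P} vanishes on $J$.
\end{proposition}

\begin{proof}
Take $y\ne0$ orthogonal to $w_j$ for all $j\in J$, and let $g=Wy$. By general position, $g_k\ne0$ for $k\notin J$. Consider the vectors $\xi\in\bR^d$ with $\xi_J=0$ and $W^T\xi=y$. Any two of their coordinates outside $J$ can be prescribed freely, because the remaining $d-m-1\ge m$ rows of $W$ span $\bR^m$. This affine space therefore has a direction $\eta$ for which the ratios $\eta_k/g_k$, $k\notin J$, are nonzero and distinct. Moving far along $\eta$, we find $\xi$ for which the ratios $\xi_k/g_k$ are distinct and exceed $1$ in absolute value.

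Set $\lambda_k=\xi_k/(\xi_k+g_k)>0$ for $k\notin J$, and choose further distinct positive values on $J$. Then $(I+WW^T)\xi=\xi+g=B^{-1}\xi$. So $B^{-1/2}\xi$ is an eigenvector of $A$ with eigenvalue $1$, and it vanishes on $J$.
\end{proof}

Reordering the coordinates does not change $\kappa$, so the number $m-1$ in Theorem~\ref{th:fixed} cannot be lowered when $d>2m$. We do not claim that the dependence on $m$ and $\varepsilon$ in Theorem~\ref{th:main}, or the powers of $\kappa$ in Theorem~\ref{th:fixed}, are optimal.

\end{document}
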